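# Removing the Diameter from Planning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration is the planning routine of upper confidence reinforcement learning. The number of sweeps it needs grows with the diameter of the Markov Decision Process (MDP), even at constant accuracy. We show that planning does not require this dependence. Let $D_{\rm loc}$ be the largest local diameter in the sense of Bourel, Maillard and Talebi (2020). Our algorithm meets the stopping criterion of value iteration at accuracy $\varepsilon$ in $\widetilde O(D_{\rm loc}/\varepsilon)$ rounds, each with nearly linear work and polylogarithmic parallel depth. On RiverSwim, this is exponentially fewer rounds than value iteration needs. The result extends to discounted problems, to stochastic shortest paths with multiplicative error from every state, and to optimistic planning on known supports. The depth is essentially optimal in both $D_{\rm loc}$ and $1/\varepsilon$, unless all Boolean circuits admit a polynomial parallel speed-up with quasi-polynomial work.

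## 1. Introduction

We consider planning in a finite MDP $M$ under the average-reward criterion. The MDP has a set $\mathcal S$ of $S$ states, $A$ actions, a transition kernel $p$, and mean rewards $r(s,a)\in[0,1]$. Let $\mathcal K_{s,a}$ be the support of $p(\cdot|s,a)$. We write $K=\max_{s,a}|\mathcal K_{s,a}|$, and $m=\sum_{s,a}|\mathcal K_{s,a}|$ for the input size. The Bellman operator and the span are
$$\mathcal Tu(s)=\max_a\{r(s,a)+Pu(s,a)\},\qquad \mathbb S(u)=\max u-\min u,$$
where $Pu(s,a)=\sum_y p(y|s,a)u(y)$. We call $u$ an **$\varepsilon$-solution** if
$$\mathrm{res}(u):=\mathbb S(\mathcal Tu-u)\le\varepsilon. \tag{1}$$
The optimal gain $g^\star$ then lies between the extremes of $\mathcal Tu-u$. The greedy policy has gain at least $g^\star-\varepsilon$ from every state (Puterman, 1994). Criterion (1) stops the planning step of UCRL2 (Jaksch et al., 2010) and of UCRL3 (Bourel et al., 2020).

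Let $\tau(s,y)$ be the least expected time to travel from $s$ to $y$, and let $D=\max\tau$ be the diameter. Bourel et al. observed that the successors of a state are often close to one another even when $D$ is large. They introduced a local diameter to exploit this in a regret bound. We ask whether it also governs the cost of *planning*.

Planning remains a global problem in such MDPs. The best action in a state may depend on a reward at distance $D$, and a sweep of value iteration moves information by one step. We show that the global diameter can nevertheless be removed.

| Algorithm | Work | Parallel depth | Comment |
|---|---|---|---|
| Anchored value iteration (Lee and Ryu, 2025) | $O(mD/\varepsilon)$ | $\widetilde O(D/\varepsilon)$ | The bias span may replace $D$ |
| Interior point (van den Brand et al., 2021) | $\widetilde O(S^2A+S^{2.5})$ | $\widetilde O(\sqrt S)$ consecutive steps | High accuracy, discounted |
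| Li (2020); Andoni et al. (2020) | $\widetilde O(m\,\mathrm{poly}(1/\varepsilon))$ | $\widetilde O(\mathrm{poly}(1/\varepsilon))$ | Undirected shortest paths only |
| MSVI (**this paper**) | $\widetilde O(mD_{\rm loc}/\varepsilon)$ | $\widetilde O(D_{\rm loc}/\varepsilon)$ | $D_{\rm loc}$ need not be known |

*Figure 1. Complexity of planning.*

**Contributions.** We introduce Multi-Scale Value Iteration (MSVI). Its cost is expressed through the following quantities.

**Definition 1 (Local diameter and undo time).** The local diameter of $s$ (Bourel et al., 2020) is $D_s=\max\{\tau(y,y'):y,y'\in\cup_a\mathcal K_{s,a}\}$. We set $D_{\rm loc}=\max_sD_s$. The undo time is $U=\max_{s,a}\{1+\sum_yp(y|s,a)\tau(y,s)\}$.

Whenever these are used, $M$ is communicating and some state has two successors. The only communicating MDPs this excludes are deterministic cycles, which prefix sums solve.

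Theorem 2 computes an $\varepsilon$-solution in $\widetilde O(\min\{D_{\rm loc},KU\}/\varepsilon)$ rounds. It makes no assumption on mixing, on smoothness of the rewards, or on the shape of the transition graph. Theorem 3 gives a conditional matching lower bound. Corollaries 1–3 treat the other planning problems.

The main new step identifies the states at which an approximate value function is accurate. We add a small square root of a graph Laplacian to a policy's evaluation equation. This barely changes the equation on Lipschitz functions, and makes it solvable in few rounds.

**Related work.** Lee and Ryu (2025) obtain optimal rates among methods that combine past Bellman residuals. Variance reduction (Jin et al., 2024) and recent exact algorithms (Graur et al., 2026) reduce sequential work. A single policy can be evaluated in nearly linear sequential time (Cohen et al., 2018). Exact planning is P-complete (Papadimitriou and Tsitsiklis, 1987). For the statistical side of the problem, see Zamir et al. (2026).

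Aggregation (Bertsekas and Castañon, 1989) and multigrid methods (Chow and Tsitsiklis, 1991) are classical ways to accelerate dynamic programming. To our knowledge, no earlier analysis bounds the number of rounds by a local travel time.

The closest work concerns undirected shortest paths, and we borrow from it:

- Multi-scale preconditioning is due to Sherman (2017a). Our features follow the routing of Rozhoň et al. (2022).
- Assadi et al. (2022) combine such preconditioners with box-simplex games. Jin and Sidford (2020) formulate MDPs as such games, with a box that scales with the mixing time.
- Becker et al. (2021) pass from average to pointwise accuracy by repeated halving. Li (2020) identifies the accurate vertices by rounding a flow to a tree, which stochastic transitions do not allow.

Section 3.4 is related to recursive regularization (Allen-Zhu, 2018) and to the locally consistent distances of Rozhoň et al. (2023). That a half-Laplacian has the same strength as a drift is familiar from fluid equations (Caffarelli and Vasseur, 2010). The lower bound uses the protocol of Goldwasser et al. (2015) and the classical link between public-coin proofs and MDPs (Condon, 1989).

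**Notations.** We count operations on real numbers in a randomized parallel machine. *Work* is their total number, and *depth* is the length of the longest dependent chain. A **round** is $\widetilde O(m)$ work and $\widetilde O(1)$ depth, the cost of one sweep up to logarithms. The notation $\widetilde O$ hides powers of logarithms of $m$, $1/\varepsilon$ and the largest edge length $\ell_{\max}$ defined below. We take $\varepsilon\le1$, and write $\mathbf 1_s$ for the indicator of $s$.

## 2. Background: Value Iteration and Three Tools

Value iteration and its relaxed and anchored variants start from $u_0=0$. They choose $u_{n+1}$ in the linear span of $\mathcal Tu_i-u_i$, $i\le n$. By induction, $\mathcal Tu_n-u_n$ vanishes at every state more than $n$ steps away from all positive rewards. As long as such a state exists,
$$\mathrm{res}(u_n)\ge g^\star. \tag{2}$$

To get past this obstruction, we use three published results.

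**Fact 1 (Andoni et al., 2020).** Let $\rho$ be the path metric of a connected weighted undirected graph with $m$ edges. With high probability, $\widetilde O(1)$ rounds compute a map $\psi$ into $\mathbb R^k$ such that
$$\rho(s,y)\le\|\psi(s)-\psi(y)\|_\infty\le\kappa\,\rho(s,y),\qquad k,\kappa=\widetilde O(1).$$
This is their parallel Bourgain embedding. In polylogarithmic dimension, changing the norm affects only $\kappa$.

**Fact 2 (Sherman, 2017b; Jambulapati and Tian, 2023).** Let $E$ have $n$ rows, each of $\ell_1$-norm at most $R$. Consider the game
$$\min_{\|\theta\|_\infty\le1}\ \max_{x\ge0,\ \sum_i x_i=1}\ x^\top E\theta+a^\top x+a'^\top\theta .$$
A pair with duality gap at most $\eta$ can be computed in $O(1+R\log(n)/\eta)$ iterations. Each uses $O(1)$ products with $E$, $|E|$ and their transposes, together with coordinatewise operations and sums.

**Fact 3 (Peng and Spielman, 2014).** A symmetric diagonally dominant system with $m$ nonzero entries can be solved, with high probability, in $\widetilde O(1)$ rounds. The dependence on the condition number and on the inverse accuracy is polylogarithmic.

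## 3. The MSVI Algorithm

The algorithm rests on three ideas.

(i) Approximate solutions are Lipschitz on the transition graph. In multi-scale coordinates, the linear program of the MDP becomes a game with small entries. Solving it gives values that are accurate on average.

(ii) A perturbed evaluation equation certifies accuracy at half of the remaining states.

(iii) Solving discounted problems with geometrically decreasing horizons turns accurate values into a small residual.

The *transition graph* joins $s\ne y$ when $p(y|s,a)>0$ or $p(s|y,a)>0$ for some $a$. We assume it is connected.

**Definition 2 (Admissible lengths).** Edge lengths $\ell\ge1$ are admissible if every $\varepsilon$-solution satisfies $|u(s)-u(y)|\le\ell(s,y)$ on all edges. With $\ell(s,s)=0$, their *mean step* is
$$L=1\vee\max_{s,a}\sum_yp(y|s,a)\,\ell(s,y).$$

**Lemma 1.** The constant lengths $6D_{\rm loc}$ are admissible. So are the lengths $\ell(s,y)=2U/\max_a\{p(y|s,a)\vee p(s|y,a)\}$, whose mean step is at most $2KU$.

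We now fix admissible lengths, with path metric $\rho$. All proofs are in the appendices.

### 3.1 Multi-Scale Features

The features are a continuous form of tile coding (Albus, 1975).

**Lemma 2 (Features).** With high probability, $\widetilde O(1)$ rounds compute functions $\phi_i\ge0$, pairs of states $(z_i,z_i')$, and numbers $\lambda_i\ge1\vee\rho(z_i,z_i')$ with the following properties. Write $\nabla_ih=h(z_i)-h(z_i')$. For some $2\le\Lambda=\widetilde O(1)$:

(a) for every $h$, the function $h-\sum_i(\nabla_ih)\phi_i$ is constant;

(b) $\sum_i\lambda_i|\phi_i(s)-\phi_i(y)|\le\Lambda\rho(s,y)$ for all $s,y$;

(c) at each state, at most $\Lambda$ features are nonzero, and their sum is at most $\Lambda/2$.

### 3.2 Accuracy on Average

Let $H\ge1$ be a power of two and let $v\in\mathbb R^{\mathcal S}$. The *resolvent* $w=\mathcal J_Hv$ is defined by
$$\mathcal Tw-w=(w-v)/H. \tag{3}$$
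It is the fixed point of the contraction $w\mapsto(H\mathcal Tw+v)/(H+1)$. In this subsection and the next, we approximate $w$ under the promise
$$w\text{ is 1-Lipschitz for }\rho,\qquad \mathbb S(w-v)\le H. \tag{4}$$

Define
$$Bf(s,a)=f(s)/H+f(s)-Pf(s,a),\qquad q(s,a)=r(s,a)+v(s)/H.$$
Equation (3) says that $Bw\ge q$, with equality for some action in each state. Let $\hat\lambda_i=\min\{\lambda_i,H\}$.

**Lemma 3 (Accuracy on average).** Assume (4). Let $b$ be a distribution on states and $\eta\in(0,1]$. In $\widetilde O(L/\eta)$ rounds, one can compute a function $f$ and a distribution $x$ on state-action pairs with the following properties. Put
$$e=f-w,\qquad c=Bf-q,\qquad \xi=b/H-B^\top x.$$
Then $e\ge0$, $c\ge0$, and
$$x^\top c\le\eta,\qquad \frac{b^\top e}{H}+\sum_i\hat\lambda_i|\xi^\top\phi_i|\le\eta,\qquad |e(s)-e(y)|\le5\Lambda\min\{\rho(s,y),H\}.$$

The error $e$ is thus small at most states, but we do not yet know which ones.

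### 3.3 Certifying Individual States

From $(f,x)$, we build a directed multigraph. Each arc has a weight $\omega$ and a length $l\ge1$, and loops are discarded.

- Each transition $(s,a,y)$ gives a *real* arc $s\to y$, with weight $x(s,a)p(y|s,a)$ and length $\ell(s,y)$.
- Each feature gives a *virtual* arc, with weight $|\xi^\top\phi_i|$ and length $\hat\lambda_i$. It runs from $z_i$ to $z_i'$ if $\xi^\top\phi_i\ge0$, and the other way otherwise.

Let $d(s)=\sum_ax(s,a)$, and define masses
$$\mu(s)=d(s)+b(s)+\frac1S+\sum_{\text{arcs at }s}\omega l .$$
By Lemma 3, $\|\mu\|_1\le3+2(L+\eta)\le7L$. On $L^2(\mu)$, define
$$Gh(s)=\frac1{\mu(s)}\Big[\frac{d(s)h(s)}H+\sum_{\text{arcs }s\to y}\omega\,(h(s)-h(y))\Big],$$
$$\Delta h(s)=\frac1{\mu(s)}\sum_{\text{arcs between }s\text{ and }y}\frac\omega l\,(h(s)-h(y)).$$
The operator $G$ evaluates the flow, and $\Delta$ is an undirected Laplacian. For $R>0$, the matrix $Q_R=(I+R^2\Delta)^{-1}$ is stochastic and self-adjoint in $L^2(\mu)$. With $R$ ranging over $1,2,4,\dots,H$, set
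$$Z=\sum_RR\,Q_R,\qquad N=\frac IH+\sum_R\frac{I-Q_R}{R}=\frac IH+\Delta Z .$$

Up to constants, $N$ is $(\Delta+H^{-2})^{1/2}$ and $Z$ is its inverse. The next two lemmas show why the square root is the right power: it dominates $G$, yet it is small on Lipschitz functions.

**Lemma 4 (Conditioning).** Let $\alpha\in(0,1]$. The singular values of $Z^{1/2}(G+\alpha N)Z^{1/2}$ in $L^2(\mu)$ lie in $[\alpha/16,\,26]$. Systems in $G+\alpha N$ can be solved to inverse-polynomial accuracy in $\widetilde O(1/\alpha)$ rounds.

**Lemma 5 (Displacement).** Suppose $|h(s)-h(y)|\le l$ on every arc. Then $\|h-Q_Rh\|_\infty\le(1+3\Gamma)R$ for all $R>0$, where $\Gamma=\frac12\log(21LS)$.

Define the computable quantities
$$\bar c(s)=\sum_ax(s,a)c(s,a)+5\Lambda\sum_{\text{virtual arcs out of }s}\omega l,$$
$$\Lambda_1=6\Lambda+5\Lambda(1+3\Gamma)\log_2(2H).$$

**Lemma 6 (Certificate).** The solution $\bar e$ of
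$$(G+\alpha N)\bar e=\bar c/\mu+\alpha\Lambda_1\mathbf 1 \tag{5}$$
satisfies $\bar e\ge e$ at every state, and $b^\top\bar e\le(6\Lambda\eta+7\alpha\Lambda_1L)H$.

> **Algorithm 1: Resolve$(v,H,\delta)$**
>
> Set $\eta=\delta/(48\Lambda)$, $\alpha=\delta/(56\Lambda_1L)$ and $\mathcal U=\mathcal S$. While $\mathcal U\neq\emptyset$:
> 1. Compute $(f,x)$ by Lemma 3, with $b$ uniform on $\mathcal U$.
> 2. Solve (5) to accuracy $\delta H/4$ in the sup norm.
> 3. For each $s\in\mathcal U$ where the result is at most $3\delta H/4$, set $\hat w(s)=f(s)$ and remove $s$ from $\mathcal U$.
>
> Return $\hat w$.

**Lemma 7 (Pointwise accuracy).** Assume (4) and $\delta\le1$. Algorithm 1 takes $\widetilde O(L/\delta)$ rounds, and its output satisfies $0\le\hat w-w\le\delta H$.

### 3.4 From Values to Residuals

An error of $\delta H$ in the values can produce a residual of the same order, which is too large. The next lemma repairs this one scale at a time.

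**Lemma 8.** Suppose $\mathbb S(v-w')\le\delta H$ for some $w'$. Then $w=\mathcal J_Hv$ satisfies
$$\mathrm{res}(w)=\mathbb S(w-v)/H\le\mathrm{res}(w')+2\delta .$$

> **Algorithm 2: MSVI$(\ell,\varepsilon)$**
>
> 1. Build the features of Lemma 2.
> 2. Let $J$ be the least nonnegative integer with $2^J\ge(2J+3)S\ell_{\max}/\varepsilon$. Set $\delta=\varepsilon/(2J+3)$ and $v_J=0$.
> 3. For $j=J,\dots,0$, set $v_{j-1}=\text{Resolve}(v_j,2^j,\delta/2)$.
> 4. Return $v_{-1}$.

### 3.5 Complexity Bound of MSVI

**Theorem 1 (Complexity of MSVI).** Suppose that $M$ has a $0$-solution and a connected transition graph. Given admissible lengths with mean step $L$, MSVI returns an $\varepsilon$-solution in $\widetilde O(L/\varepsilon)$ rounds, with high probability.

**Theorem 2 (Planning without the diameter).** In a communicating MDP, an $\varepsilon$-solution can be computed with high probability in
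$$\widetilde O\big(\min\{D_{\rm loc},\,KU\}/\varepsilon\big)$$
rounds, without knowing $D_{\rm loc}$ or $U$. The bound in $KU$ also hides logarithms of the smallest positive transition probability.

Non-constant lengths give the next two results.

**Corollary 1 (Discounted MDPs).** Let $M$ be communicating, $\gamma<1$, and $\mathcal T_\gamma u=\max_a\{r+\gamma Pu\}$. One can compute $u$ with $\|\mathcal T_\gamma u-u\|_\infty\le\varepsilon$ in $\widetilde O(D_{\rm loc}/\varepsilon)$ rounds. The horizon $1/(1-\gamma)$ enters only through logarithms.

**Corollary 2 (Stochastic shortest paths).** Consider costs $C(s,a)\in[1,C_{\max}]$ and an absorbing goal $s_\star$ that is reachable from every state. Let $\tau_C(s,y)$ be the least expected cost of reaching $\{y,s_\star\}$ from $s$. Suppose that, for some $\beta\ge1$,
$$\tau_C(s,y)\vee\tau_C(y,s)\le\beta\,C(s,a)\qquad\text{whenever }p(y|s,a)>0 .$$
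Then $\widetilde O(\beta/\varepsilon)$ rounds compute a deterministic policy whose cost is within a factor $1+\varepsilon$ of optimal from every state. The dependence on $C_{\max}$ is polylogarithmic.

Undirected shortest paths are the deterministic case with $\beta=1$.

The method also handles entrywise confidence sets, such as those of UCRL3.

**Corollary 3 (Optimistic planning).** Suppose we know the supports of a communicating MDP, and intervals $[p^-,p^+]$ containing its transition probabilities. Let
$$W=\max_{s,a}\sum_{y\in\mathcal K_{s,a}}(p^+-p^-)(y|s,a).$$
Consider the extended Bellman operator, which also maximizes over the distributions on $\mathcal K_{s,a}$ that lie in these intervals. An $\varepsilon$-solution for it can be computed in depth $\widetilde O((1+W)D_{\rm loc}/\varepsilon)$, with $\widetilde O(mK)$ work per unit of depth.

This does not cover distant successors that a learner adds when the supports are unknown. All three corollaries hold with high probability.

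**Theorem 3 (Lower bound).** Consider a layered NAND circuit of width $n$ and depth $d\le n$, an input to it, and an integer $1\le\beta\le d$. With $2^{O(\log^2n)}$ work and polylogarithmic depth, one can build an MDP of diameter at most $2\beta$ in which any $\varepsilon$-solution reveals the circuit's output, for some $\varepsilon=\Theta(\beta/(d\log n))$.

Suppose that a planner with quasi-polynomial work had depth
$$D_{\rm loc}^{1-c}\,\mathrm{poly}(1/\varepsilon,\log m)\qquad\text{or}\qquad\varepsilon^{-(1-c)}\,\mathrm{poly}(D_{\rm loc},\log m)$$
for some $c\in(0,1)$. Taking $\beta=d$ or $\beta=1$, respectively, it would evaluate all such circuits in depth $d^{1-c}\,\mathrm{polylog}(n)$ with quasi-polynomial work. No such speed-up is known.

## 4. Standard Environments

We instantiate the bounds on environments used by Bourel et al. (2020). The comparison is asymptotic. Our logarithmic factors are large, and we report no experiments.

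**RiverSwim.** Here $D=\Theta(S)$ and $D_{\rm loc}=O(1)$. Rewards occur only at the two ends, and $g^\star\ge0.05$. By (2), value iteration and its anchored variant need $\Omega(S)$ sweeps for any $\varepsilon<0.05$. MSVI needs $\widetilde O(1/\varepsilon)$ rounds.

**Frozen-lake grid-worlds.** The reset from the goal makes $D_{\rm loc}$ large, so we use Corollary 2. A move along a shortest path reduces the distance to a target cell with probability $0.7$, and increases it with probability at most $0.2$. A neighbouring cell or the goal is therefore reached in at most two steps on average. Hence $\beta=2$ for every size and every connected arrangement of walls. A policy with gain at least $g^\star/(1+\varepsilon)$ is found in $\widetilde O(1/\varepsilon)$ rounds.

## 5. Conclusion

The parallel cost of approximate planning is governed by the local diameter. With $\widetilde O(D_{\rm loc}/\varepsilon)$ rounds of nearly linear work, one obtains the same guarantee that value iteration gives, and this depth is conditionally optimal. Our proof needs all approximate solutions to be Lipschitz. Whether a single Lipschitz optimal bias suffices remains open. So does the case of two-player games, where the convexity behind Lemma 3 is lost.

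## Appendix A. Lengths, Features and the Game

**Proof of Lemma 1.** Let $u$ be an $\varepsilon$-solution. At a maximizer of $u$ we have $\mathcal Tu-u\le1$. Hence $Pu\le u+2$ for all pairs, and $u(s_t)-2t$ is a supermartingale under every policy. Optional stopping gives
$$u(y)-u(s)\le2\tau(s,y). \tag{6}$$
It remains to bound the travel times across an edge.

Let $\mathcal N(s)=\cup_a\mathcal K_{s,a}$, and let $t(s)$ be the least expected return time to $s$. Take $y\in\mathcal N(s)$.

- If $|\mathcal N(s)|\ge2$, travelling from $y$ to another element of $\mathcal N(s)$ and back gives $t(y)\le2D_{\rm loc}$.
- If $\mathcal N(s)=\{y\}$, then $t(y)\le\tau(y,s)+1=t(s)$.

Every state ends a nonempty path that starts at a state with two successors. Induction along this path gives $t\le2D_{\rm loc}$ everywhere.

Consequently, some $y'\in\mathcal N(s)$ has $\tau(y',s)\le2D_{\rm loc}$. Each $y\in\mathcal N(s)$ then satisfies $\tau(y,s)\le3D_{\rm loc}$, and also $\tau(s,y)\le1+D_{\rm loc}$. With (6), this proves the first claim.

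For the second, let $p=p(y|s,a)>0$. The definition of $U$ gives $\tau(y,s)\le U/p$. Playing $a$, and returning to $s$ whenever $y$ is missed, gives $\tau(s,y)\le U+(1-p)\tau(s,y)$. So $\tau(s,y)\le U/p$ as well. Each successor contributes at most $2U$ to the mean step. ∎

**Proof of Lemma 2.** Take $\psi$ from Fact 1, and let $J'=\lceil\log_2(S\ell_{\max})\rceil$. For each scale $0\le j<J'$, consider $k+1$ grids of cubes of side $2^j$, shifted by $t2^j\mathbf 1/(k+1)$ for $t=0,\dots,k$. For a cube $C$, let $o_C(s)$ be the sup-norm distance from $\psi(s)$ to the complement of $C$.

In each coordinate, at most one grid has a boundary at distance less than $2^j/(2k+2)$ from $\psi(s)$. Some grid therefore has no such boundary in any coordinate, and
$$\sum_Co_C(s)\ge2^j/(2k+2).$$
Put $\varphi_C=o_C/\sum_{C'}o_{C'}$. Each $o_C$ is $\kappa$-Lipschitz for $\rho$, and at most $k+1$ of them are nonzero at a state. Hence
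$$\sum_C|\varphi_C(s)-\varphi_C(y)|\le\frac{2\sum_C|o_C(s)-o_C(y)|}{\sum_Co_C(s)}\le8(k+1)^2\kappa\,2^{-j}\rho(s,y). \tag{7}$$
At scale $J'$, use a single tile with $\varphi\equiv1$.

For each tile with $\varphi_C\not\equiv0$, choose a state $z_C$ with $\varphi_C(z_C)>0$. Define $A_jh=\sum_Ch(z_C)\varphi_C$, summing over the tiles of scale $j$. Distinct states are at distance at least $1$, so $A_0h=h$. The function $A_{J'}h$ is constant. Moreover,
$$A_jh-A_{j+1}h=\sum_{C,C'}\big(h(z_C)-h(z_{C'})\big)\varphi_C\varphi_{C'},$$
where $C$ has scale $j$ and $C'$ has scale $j+1$.

The features are the nonzero products $\varphi_C\varphi_{C'}$, with pair $(z_C,z_{C'})$ and $\lambda=3\cdot2^j$. The two tiles share a state, so $\rho(z_C,z_{C'})\le\lambda$. Telescoping proves (a).

The $\ell_1$-distance between product distributions is at most the sum of the distances between their factors. By (7), each scale therefore contributes at most $36(k+1)^2\kappa\rho(s,y)$ to (b). At a given state, each scale has at most $(k+1)^2$ nonzero features, and they sum to one. So $\Lambda=36(k+1)^2\kappa J'$ works. The tiles and their representatives are found by sorting. ∎

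**Proof of Lemma 3.** Let $a_i$ be $\nabla_iv$ clipped to $[-\lambda_i,\lambda_i]$, and put $f_\theta=\sum_i(a_i+\theta_i)\phi_i$. By (4), $|\nabla_iw|\le\lambda_i$ and $|\nabla_iw-\nabla_iv|\le H$. Thus $\theta_i^\star=\nabla_iw-a_i$ satisfies $|\theta_i^\star|\le2\hat\lambda_i$. By Lemma 2(a), $w-f_{\theta^\star}$ is constant.

Consider the game with payoff
$$F(\theta,x)=b^\top f_\theta/H+x^\top(q-Bf_\theta)=x^\top q+\xi^\top f_\theta ,$$
where $|\theta_i|\le3\hat\lambda_i$ and $x$ is a distribution. Since $B\mathbf 1=\mathbf 1/H$, we have $\xi^\top\mathbf 1=0$. Adding a constant to $f_\theta$ therefore leaves $F$ unchanged.

After rescaling the box, Lemma 2 bounds the $\ell_1$-norm of row $(s,a)$ by
$$3\sum_i\hat\lambda_i|B\phi_i(s,a)|\le3(\Lambda/2+\Lambda L).$$
The matrix has $\widetilde O(m)$ nonzero entries. Fact 2 gives a pair $(\theta,x)$ with gap at most $\eta$ in $\widetilde O(L/\eta)$ rounds.

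Set $f=f_\theta+H\max(q-Bf_\theta)$. Then $c\ge0$ and $\max_{x'}F(\theta,x')=b^\top f/H$. At a minimizer $s$ of $e$, take an action with $Bw=q$. For this action $0\le Be\le e(s)/H$, so $e\ge0$.

Since $F(\theta,x)=b^\top f/H-x^\top c$, the gap bound gives $x^\top c\le\eta$. Next take $\theta_i'=\theta_i^\star-\hat\lambda_i\,\mathrm{sign}(\xi^\top\phi_i)$, which lies in the box. As $Bw\ge q$,
$$F(\theta',x)\le b^\top w/H-\sum_i\hat\lambda_i|\xi^\top\phi_i| .$$
The gap bound now gives the second inequality.

Finally, $e$ is a constant plus $\sum_i(\theta_i-\theta_i^\star)\phi_i$, and $|\theta_i-\theta_i^\star|\le5\hat\lambda_i$. Lemma 2(b) and (c) give the third inequality. ∎

## Appendix B. The Certificate

In this appendix, inner products, adjoints and unmarked norms refer to $L^2(\mu)$.

By Lemma 2(a) and $\xi^\top\mathbf 1=0$,
$$\xi=\sum_i(\xi^\top\phi_i)(\mathbf 1_{z_i}-\mathbf 1_{z_i'}).$$
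So the virtual arcs have net outflow $\xi$. The real arcs have net outflow $B^\top x-d/H$. The total is $(b-d)/H$, and therefore
$$G^*h(y)=\frac1{\mu(y)}\Big[\frac{b(y)h(y)}H+\sum_{\text{arcs }s\to y}\omega\,(h(y)-h(s))\Big]. \tag{8}$$

**Proof of Lemma 4.**

*Bounds on $G$.* The matrix $\mathrm{diag}(\mu)G$ has nonpositive off-diagonal entries. Its row sums $d/H$ and column sums $b/H$ are nonnegative. Hence $\langle h,Gh\rangle\ge0$. By Cauchy–Schwarz and the definition of $\mu$,
$$\mu(s)\,(Gh(s))^2\le\frac{d(s)h(s)^2}{H^2}+\sum_{\text{arcs }s\to y}\frac\omega l\,(h(s)-h(y))^2 .$$
Summing over $s$, and arguing in the same way from (8), we obtain
$$\|Gh\|^2\vee\|G^*h\|^2\le\langle h,(\Delta+H^{-2})h\rangle . \tag{9}$$

*Spectra of $Z$ and $N$.* Since $l\ge1$, each eigenvalue $\nu$ of $\Delta$ lies in $[0,2]$. Put $t=\sqrt\nu\vee H^{-1}$. The corresponding eigenvalue of $Z$ is $z=\sum_RR/(1+R^2\nu)$.

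Each term is at most $\min\{R,1/(R\nu)\}$, so $z\le4/t$. For a lower bound, keep the term $R=H$ if $\sqrt\nu<1/H$. Otherwise keep the least $R$ with $R\sqrt\nu\ge1$, for which $R\sqrt\nu<2$. In both cases $z\ge1/(4t)$.

The eigenvalue $H^{-1}+\nu z$ of $N$ thus lies in $[t/4,5t]$. The spectrum of $ZN$ lies in $[1/16,20]$. By (9), $\|GZ\|$ and $\|G^*Z\|$ are at most $4\sqrt2\le6$.

*Singular values.* Let $Y=Z^{1/2}GZ^{1/2}$. The matrix $Y^*Y$ is similar to $(G^*Z)(GZ)$, so $\|Y\|\le6$. Then $X=Y+\alpha ZN$ satisfies
$$\|X\|\le26,\qquad\langle h,Xh\rangle\ge\frac{\alpha}{16}\|h\|^2.$$
This proves the first claim.

*Solving.* Write $F=G+\alpha N$, so that $F^{-1}=(ZF^*ZF)^{-1}ZF^*Z$. The matrix $ZF^*ZF$ equals $Z^{1/2}X^*XZ^{-1/2}$, and its spectrum lies in $[\alpha^2/256,\,26^2]$. A Chebyshev expansion of degree $\widetilde O(1/\alpha)$ inverts it to any inverse-polynomial accuracy.

Each step needs $O(\log 2H)$ products with matrices $Q_R$. Each product is a solve in $\mathrm{diag}(\mu)(I+R^2\Delta)$. This matrix is symmetric and diagonally dominant, with condition number $\mathrm{poly}(S,L,H)$, so Fact 3 applies.

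Errors in the Chebyshev recurrence propagate through polynomials of the second kind. The $n$-th of these is bounded by $n+1$ on $[-1,1]$. All norms involved are equivalent up to polynomial factors, so inverse-polynomial accuracy in the inner solves suffices. ∎

**Proof of Lemma 5.** We use the exponential weights of Combes and Thomas (1973). Let $\Delta'$ be the part of $\Delta$ that comes from arcs with $l\le R$, and let $Q'=(I+R^2\Delta')^{-1}$.

Fix a state $s_0$ and put $g(y)=Q'(s_0,y)/\mu(y)$. By self-adjointness, $(I+R^2\Delta')g=\mathbf 1_{s_0}/\mu(s_0)$. Let
$$\vartheta=|h-h(s_0)|/R,\qquad\chi=g\exp\vartheta.$$
Taking the inner product with $g\exp(2\vartheta)$ gives
$$g(s_0)=\|\chi\|^2+R^2\sum_{\text{arcs},\ l\le R}\frac\omega l\Big[\chi(s)^2+\chi(y)^2-2\chi(s)\chi(y)\cosh\big(\vartheta(s)-\vartheta(y)\big)\Big].$$
On these arcs, $|\vartheta(s)-\vartheta(y)|\le l/R\le1$. Since $\cosh t-1\le\frac23t^2$ on $[-1,1]$, each bracket is at least $-\frac23(l/R)^2(\chi(s)^2+\chi(y)^2)$. Using $\sum_{\text{arcs at }s}\omega l\le\mu(s)$, we get
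$$\tfrac13\|\chi\|^2\le g(s_0)\le S.$$
Consequently,
$$\sum_yQ'(s_0,y)\exp\vartheta(y)=\langle\chi,\mathbf 1\rangle\le\sqrt{21LS}.$$
By Jensen's inequality, $h'=Q'h$ satisfies $\|h'-h\|_\infty\le\Gamma R$.

On an arc with $l>R$, it follows that $|h'(s)-h'(y)|\le l+2\Gamma R\le(1+2\Gamma)l^2/R$. Hence
$$\|(I+R^2\Delta)h'-h\|_\infty=R^2\|(\Delta-\Delta')h'\|_\infty\le(1+2\Gamma)R .$$
Applying the stochastic matrix $Q_R$ gives $\|h'-Q_Rh\|_\infty\le(1+2\Gamma)R$. The triangle inequality concludes. ∎

**Proof of Lemma 6.** By Lemma 3, $e$ changes by at most $5\Lambda l$ along any arc. Also,
$$\|e\|_\infty\le b^\top e+\mathbb S(e)\le6\Lambda H.$$
Lemma 5 then gives $\|Ne\|_\infty\le\Lambda_1$.

Since $Bw\ge q$, we have $Be\le c$. Multiply by $x(s,a)$, sum over $a$, and add the virtual arcs out of $s$. This yields $Ge\le\bar c/\mu$, and so
$$(G+\alpha N)e\le(G+\alpha N)\bar e .$$
The matrix $G+\alpha N$ has nonpositive off-diagonal entries and positive row sums. Its inverse is therefore nonnegative, and $\bar e\ge e\ge0$.

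Now take the inner product of (5) with $\mathbf 1$. By (8) and $N\mathbf 1=\mathbf 1/H$,
$$\frac{b^\top\bar e}H+\frac{\alpha\,\mu^\top\bar e}H=\|\bar c\|_1+\alpha\Lambda_1\|\mu\|_1\le6\Lambda\eta+7\alpha\Lambda_1L .$$
The second term on the left is nonnegative. ∎

**Proof of Lemma 7.** A removed state satisfies $0\le e\le\bar e\le\delta H$. With the chosen $\eta$ and $\alpha$, Lemma 6 gives $b^\top\bar e\le\delta H/4$. By Markov's inequality, at least half of $\mathcal U$ has $\bar e\le\delta H/2$, and these states are removed. There are $O(\log S)$ passes. By Lemmas 3 and 4, each takes $\widetilde O(L/\delta)$ rounds. ∎

## Appendix C. Complexity Analysis of MSVI

**Proof of Lemma 8.** By (3),
$$(H+1)(w-w')=H(\mathcal Tw-\mathcal Tw')+H(\mathcal Tw'-w')+(v-w').$$
The operator $\mathcal T$ is nonexpansive in span. Hence $\mathbb S(w-w')\le H\,\mathrm{res}(w')+\delta H$. Add $\mathbb S(w'-v)\le\delta H$ and use (3) again. ∎

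**Proof of Theorem 1.** Let $w_J$ be a $0$-solution, and let $w_{j-1}=\mathcal J_{2^j}v_j$. We show by downward induction that
$$\mathbb S(v_j-w_j)\le\delta2^j,\qquad\mathrm{res}(w_j)\le2\delta(J-j).$$
For $j=J$, admissibility gives $\mathbb S(w_J)\le S\ell_{\max}\le\delta2^J$.

Assume the claim for some $j\ge0$. Lemma 8 gives
$$\mathrm{res}(w_{j-1})=2^{-j}\,\mathbb S(w_{j-1}-v_j)\le2\delta(J-j+1)\le\varepsilon .$$
So $w_{j-1}$ is an $\varepsilon$-solution, and is therefore 1-Lipschitz for $\rho$. The promise (4) holds, and Lemma 7 gives $\mathbb S(v_{j-1}-w_{j-1})\le\delta2^{j-1}$.

At the end,
$$\mathrm{res}(v_{-1})\le\mathrm{res}(w_{-1})+2\,\mathbb S(v_{-1}-w_{-1})\le(2J+3)\delta=\varepsilon .$$
There are $J+1=\widetilde O(1)$ calls, each of $\widetilde O(L/\varepsilon)$ rounds. Randomness enters only through the embedding and the solves of Fact 3. Each solve can be checked and repeated if it fails. ∎

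**Proof of Theorem 2.** A communicating MDP has a $0$-solution (Puterman, 1994). Apply Theorem 1 with the two families of lengths from Lemma 1, guessing $D_{\rm loc}$ and $U$ by doubling. Run the two searches side by side. Stop each attempt at its budget, and test (1) with one sweep. Any guess at least as large as the true value gives admissible lengths, and the costs form a geometric series. ∎

**Proof of Corollary 1.** Modify $M$ so that each step restarts at a fixed state $s_0$ with probability $1-\gamma$. The new Bellman operator is $\mathcal T_\gamma u+(1-\gamma)u(s_0)$. The optimal discounted value $V_\gamma$ is a $0$-solution for it.

Any $\varepsilon$-solution can be shifted by a constant so that $\|\mathcal T_\gamma u-u\|_\infty\le\varepsilon/2$. It is then within $\varepsilon/(2-2\gamma)$ of $V_\gamma$. This gives $\mathbb S(u)\le2/(1-\gamma)$, and
$$Pu=\gamma Pu+(1-\gamma)Pu\le u+2 .$$
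Assign length $\min\{6D_{\rm loc},2/(1-\gamma)\}$ to the old edges and $2/(1-\gamma)$ to the new ones. By the proof of Lemma 1, these lengths are admissible. Their mean step is at most $6D_{\rm loc}+2$. Apply Theorem 1 and shift the output. ∎

**Proof of Corollary 2.** Let action $a$ in $s$ make its transition with probability $1/C(s,a)$, and otherwise stay in $s$. For deterministic stationary policies, expected times in this MDP equal expected costs in the original one. Give reward $1$ at $s_\star$ and $0$ elsewhere. If $V^\star$ is the optimal cost, then $-V^\star$ is a $0$-solution.

Let $\varepsilon'=\varepsilon/3$ and let $u$ be an $\varepsilon'$-solution. The residual at $s_\star$ equals $1$. At every other state, therefore,
$$1-\varepsilon'\le\max_aPu-u\le1+\varepsilon' .$$
In particular, $u$ is maximal at $s_\star$. Stopping at $\{y,s_\star\}$ as in (6) gives $u(y)-u(s)\le2\tau_C(s,y)$.

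Give each edge the least value of $2\beta C(s,a)$ among the pairs that generate it. These lengths are admissible, with mean step at most $2\beta$. Theorem 1 thus computes such a $u$. For its greedy policy $\pi$, optional stopping gives
$$(1-\varepsilon')V^\pi(s)\le u(s_\star)-u(s)\le(1+\varepsilon')V^\star(s).$$
Finally, $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$. ∎

**Proof of Corollary 3.** The extended MDP is communicating and has finitely many extreme actions, so it has a $0$-solution. Its $\varepsilon$-solutions satisfy $Pu\le u+2$ for the true kernel. The constant length $\ell=6D_{\rm loc}$ is thus admissible. We modify the game so that the extreme actions need not be listed.

Fix a pair $(s,a)$, and write
$$\beta_y=p_y^+-p_y^-,\qquad W'=\sum_y\beta_y,\qquad\sigma=1-\sum_yp_y^-.$$
For increments $g_y=f(y)-f(s)$, linear programming duality gives
$$\max_pp^\top g=\min_t\Big\{(p^-)^\top g+\sigma t+\sum_y\beta_y(g_y-t)_+\Big\}.$$
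Hence, for all $t$ and all $o\ge0$,
$$\max_pp^\top g\le(p^-)^\top g+\sigma t+\beta^\top o+W'\max_y(g_y-t-o_y)_+ . \tag{10}$$
For $f=w$, equality holds at some $|t|\le\ell$ and $0\le o\le2\ell$.

Collect these box variables, over all pairs, in a vector $\zeta$, and give them to the minimizing player. Let $\zeta^\star$ be the choice for $w$. The right side of (10) is a maximum of at most $K+1$ affine functions, which become rows of the game.

Row $i$ has nonnegative transition rates, either $p^-$ or $p^-+W'\mathbf 1_y$. These define $B_if=f(s)/H+\sum_{y'}\text{rate}(y')(f(s)-f(y'))$. Its reward $q_i(\zeta)$ is affine in the variables of its own pair. The mean step is at most $(1+W)\ell$, the row norms are $O(\Lambda(1+W)\ell)$, and there are $\widetilde O(mK)$ nonzero entries.

The proof of Lemma 3 applies with comparator $(\theta',\zeta^\star)$. By (10), $Bf\ge q(\zeta)$ still implies $f\ge w$. In Lemma 6, we now have $Be\le c+q(\zeta)-q(\zeta^\star)$. We therefore add to $\bar c(s)$ the computable term
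$$\max_{\zeta'}\sum_{\text{rows }i\text{ at }s}x_i\big(q_i(\zeta)-q_i(\zeta')\big).$$
Different states use disjoint variables, so these terms sum to at most the duality gap $\eta$. Thus $\|\bar c\|_1\le(2+5\Lambda)\eta\le6\Lambda\eta$, as before. The rest of the analysis is unchanged. ∎

## Appendix D. The Lower Bound

**Proof of Theorem 3.**

*The protocol.* We use the multilinear form of the protocol of Goldwasser et al. (2015). Pad the layers to width $2^k$, where $k=\lceil\log_2n\rceil$. Take a prime field $\mathbb F$ with $10dk\le|\mathbb F|\le20dk$. Let $V_t$ be the multilinear extension of the values in layer $t$, and $E_t$ that of its wiring predicate. Then
$$V_t(z)=\sum_{x,y\in\{0,1\}^k}E_t(z,x,y)\big(1-V_{t-1}(x)V_{t-1}(y)\big),\qquad z\in\mathbb F^k .$$

The protocol starts from the claim that the output is $1$. Sum-check reduces a claim about $V_t$ to claims about $V_{t-1}$ at two points, in $2k$ exchanges with quadratic polynomials. The prover then sends the restriction of $V_{t-1}$ to the line through these points, which has degree at most $k$. The verifier checks it and continues from a random point of the line. The last claim is checked against the input.

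There are $n_0=d(2k+1)$ exchanges. A true claim can be made to pass with certainty. A false one passes with probability at most $5dk/|\mathbb F|\le1/2$.

*The MDP.* The states are the verifier's configurations, the actions are the prover's messages, and the transitions are the public coins. Configurations and messages consist of $O(k)$ field elements, a counter and a rejection flag. There are thus $2^{O(\log^2n)}$ of them, and all transitions can be computed in polylogarithmic depth.

Each exchange earns reward $1$. A run is followed by $\beta$ steps that earn $1$ after acceptance and $0$ after rejection. The protocol then restarts.

From every state described so far, add a *jump* to every other such state. A jump takes $\beta$ unrewarded steps, along a corridor of $\beta-1$ new states attached to its target. The diameter is then at most $2\beta$.

*The gain.* If the output is $1$, then $g^\star=1$. Suppose it is $0$, and consider any $2n_0+3\beta\le5n_0$ consecutive steps. Before the last $\beta$ of them, the controller either starts a jump or completes a run from the initial configuration. By soundness, with probability at least $1/2$ it jumps or that run is rejected. Either event causes $\beta$ unrewarded steps within the window. Hence
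$$g^\star\le1-\frac{\beta}{10n_0}.$$

Take $\varepsilon=\beta/(20n_0)$ and let $u$ be an $\varepsilon$-solution. Then $\max(\mathcal Tu-u)$ is at least $1$ if the output is $1$, and at most $1-\varepsilon$ if it is $0$. ∎
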